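\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}

\def\cP{{\mathcal P}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On Gaussian Superposition Forwarding: A Short Proof of the Upper Bound
and the Condition for Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramalingam and Wang stated that, for the three-node Gaussian relay channel
with jointly Gaussian variables, the superposition of decode-and-forward (DF)
and compress-and-forward (CF) achieves exactly the larger of the DF rate and a
CF expression. We prove in a few lines that the superposition rate is at most
this maximum, and that equality holds if the scheme's relay-link constraint is
dropped. With the constraint, the stated equality is false in general, so it
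cannot be proved in full. We show that, when all three links have positive
signal-to-noise ratio, it holds if and only if the DF rate attains the
maximum. The reason is that the CF expression is optimized over correlated
inputs. Restricting it to independent inputs does not repair the statement, as
Luo, Gohary, and Yanikomeroglu showed. We give exact counterexamples to both
readings.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the relay channel of van der Meulen \cite{vand71}, a third
terminal listens to a source and helps it to reach a destination. Cover and El
Gamal \cite{coga79} gave the two basic ways of helping. In decode-and-forward
(DF), the relay recovers the message and cooperates with the source in sending
it. In compress-and-forward (CF), the relay sends a description of what it has
heard. Theorem~7 of \cite{coga79} layers the second strategy on the first.
Following \cite{rawa10}, we call the result superposition forwarding (SF).

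Ramalingam and Wang \cite[Theorem~2]{rawa10} stated that, on the Gaussian
relay channel with jointly Gaussian variables, the SF rate equals the larger
of the DF rate and a CF expression. Nearly all of their proof concerns the
upper bound on SF. It treats two cases by separate chains of information
inequalities, each supported by its own lemma. We know of no other earlier
proof of that bound. Luo, Gohary, and Yanikomeroglu \cite{lugy13} (see also
\cite[Ch.~2]{luo15}) later found signal-to-noise ratio (SNR) regions in which
Gaussian SF reduces to DF or to CF. They also proved that it is strictly better
than both when the DF and CF rates coincide; see \cite[Theorem~3]{lugy13} and
the account in \cite[Sec.~2.1]{eggn21}. The two papers refer to different CF
quantities. Ordinary CF has independent source and relay inputs, while the
supremum in the theorem of \cite{rawa10} allows correlated ones.

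This paper gives a shorter proof of the part of that theorem which is true,
and shows that the rest is false. All statements concern jointly Gaussian
variables.
\begin{enumerate}
\item The upper bound holds for every channel, and it is an equality if the
relay-link constraint of SF is dropped (Theorem~\ref{th.main}). The proof uses
one monotonicity property and no lemmas.
\item With the constraint, and with positive SNRs, the stated equality holds
if and only if the DF rate attains the maximum (Theorem~\ref{th.eq}).
\item With the ordinary CF rate in its place, the equality holds on some
channels and fails on others (Theorem~\ref{th.ind}, again for positive SNRs).
This phenomenon is due to \cite{lugy13}; we include a short proof for
completeness.
\end{enumerate}
Section~\ref{sec.pre} fixes the model, and Section~\ref{sec.main} contains the
results. Section~\ref{sec.num} gives two counterexamples that can be checked
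by hand, and Section~\ref{sec.conc} concludes.

Notation: Logarithms are to base 2, and $C(z)=\frac12\log(1+z)$. A Markov
chain is written $X-Y-Z$.

\section{Preliminaries}\label{sec.pre}

\subsection{Gaussian relay channel}

The channel of \cite{rawa10} is $Y_2=aX_1+Z_1$, $Y_3=X_1+bX_2+Z_2$, with
independent Gaussian noises of variances $N_1,N_2$ and power limits $P_1,P_2$.
Its direct, source--relay, and relay--destination SNRs are
\[
S=P_1/N_2,\qquad G=a^2P_1/N_1,\qquad T=b^2P_2/N_2 .
\]
Rescaling the variables changes no mutual information, so we work with
\begin{equation}\label{eq.ch}
Y_2=\sqrt G\,X_1+Z_1,\qquad Y_3=\sqrt S\,X_1+\sqrt T\,X_2+Z_2,
\end{equation}
where the noises have unit variance, $\E X_1^2\le1$, and $\E X_2^2\le1$.

\subsection{Known rate expressions}

Let $\cP$ be the class of zero-mean jointly Gaussian distributions of scalar
variables, possibly degenerate, that meet the power limits and factor as
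\begin{equation}\label{eq.fac}
p(v)p(u|v)p(x_2|v)p(x_1|u)\,p(y_2,y_3|x_1,x_2)\,
p(\hat y_2'|y_2,u,x_2)\,p(\hat y_2|y_2,x_2),
\end{equation}
with the channel \eqref{eq.ch}. Let $\cP'\subset\cP$ consist of those that
satisfy the relay-link constraint
\begin{equation}\label{eq.con}
I(\hat Y_2';Y_2|X_2,U,Y_3)\le I(X_2;Y_3|V).
\end{equation}
For a distribution in $\cP$, put
\begin{align*}
A&=I(X_1;Y_3,\hat Y_2'|X_2,U)+I(U;Y_2|X_2,V),\\
B&=I(X_1,X_2;Y_3)-I(\hat Y_2';Y_2|X_1,X_2,U,Y_3).
\end{align*}
The objectives of SF and DF \cite{coga79}, and of CF in the form given by El
Gamal, Mohseni, and Zahedi \cite{elmz06}, are
\begin{align*}
F_{SF}&=\min\{A,B\},\\
F_{DF}&=\min\{I(X_1;Y_2|X_2),\ I(X_1,X_2;Y_3)\},\\
F_{CF}&=\min\{I(X_1;\hat Y_2,Y_3|X_2),\
 I(X_1,X_2;Y_3)-I(\hat Y_2;Y_2|X_1,X_2,Y_3)\}.
\end{align*}
Define
\[
R_{SF}=\sup_{\cP'}F_{SF},\qquad R_{DF}=\sup_{\cP}F_{DF},\qquad
R^*_{CF}=\sup_{\cP}F_{CF}.
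\]
The ordinary CF rate $R_{CF}$ is the supremum of $F_{CF}$ over those members
of $\cP$ in which $X_1$ and $X_2$ are independent. In this notation, the
formula asserted in \cite[Theorem~2]{rawa10} is
\begin{equation}\label{eq.claim}
R_{SF}=\max\{R_{DF},R^*_{CF}\}.
\end{equation}
The surrounding text of \cite{rawa10} reads it as
\begin{equation}\label{eq.claim2}
R_{SF}=\max\{R_{DF},R_{CF}\}.
\end{equation}

\section{Rate of the Superposition Scheme}\label{sec.main}

\subsection{The objectives under Gaussian distributions}

By \eqref{eq.fac}, $\hat Y_2'$ is a linear combination of $Y_2,U,X_2$ plus
independent Gaussian noise. Every term containing $\hat Y_2'$ is conditioned
on $(U,X_2)$, so these two summands may be deleted. A noiseless copy of $Y_2$
makes $B=-\infty$ and may be ignored. Hence, after scaling,
\[
\hat Y_2'=\sqrt t\,Y_2+\sqrt{1-t}\,Z_3,\qquad 0\le t<1,
\]
with $Z_3$ an independent standard normal variable. The same reduction applies
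to $\hat Y_2$. No objective involves both descriptions, so we may give them
the same $t$.

Given $X_2$, the output $Y_3$ and the description are observations of $X_1$
in independent noises, with SNRs $S$ and $tG$. Together they act as one
observation with SNR
\[
H=S+tG .
\]
Introduce the residual variances
\[
r_U=\Var(X_1|U,X_2),\qquad r_V=\Var(X_1|V,X_2),\qquad r=\Var(X_1|X_2).
\]
The chain $X_1-U-(V,X_2)$ gives $r_U=\Var(X_1|U,V,X_2)$, so $r_U\le r_V\le r$.

By the chain rule,
$I(U;Y_2|X_2,V)=I(X_1;Y_2|X_2,V)-I(X_1;Y_2|X_2,V,U)$. The terms subtracted in
$B$ and in $F_{CF}$ both equal
$I(\sqrt t\,Z_1+\sqrt{1-t}\,Z_3;Z_1)=-\frac12\log(1-t)$. Writing
$J=I(X_1,X_2;Y_3)$, we therefore have
\begin{align}
A&=C(r_UH)+C(r_VG)-C(r_UG), & B&=J+\tfrac12\log(1-t)\le J,\label{eq.AB}\\
F_{DF}&=\min\{C(rG),J\}, & F_{CF}&=\min\{C(rH),B\}.\label{eq.FF}
\end{align}

\subsection{Main Result}

\begin{theorem}\label{th.main}
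For all $S,G,T\ge0$,
\[
R_{DF}\le R_{SF}\le\sup_{\cP}F_{SF}=\max\{R_{DF},R^*_{CF}\}.
\]
\end{theorem}

\begin{IEEEproof}
Let $M=\max\{G,H\}$. Since $r_U\le r_V$, the ratio $(1+r_Vg)/(1+r_Ug)$ is
nondecreasing in $g\ge0$. Replacing both $G$ and $H$ by $M$ in \eqref{eq.AB}
thus gives
\begin{equation}\label{eq.key}
A\le C(r_UM)+C(r_VM)-C(r_UM)=C(r_VM)\le C(rM).
\end{equation}
By \eqref{eq.FF}, it follows that $F_{SF}\le F_{DF}$ if $M=G$, and
$F_{SF}\le F_{CF}$ if $M=H$. This is the upper bound.

For the lower bounds, fix any Gaussian input pair. The choice $U=X_1$,
$V=X_2$, $t=0$ satisfies \eqref{eq.con} and has $r_U=0$, $r_V=r$, so
$F_{SF}=F_{DF}$. The choice $U=V=X_2$, with any $t$, belongs to $\cP$ and has
$r_U=r_V=r$, so $F_{SF}=F_{CF}$.
\end{IEEEproof}

\subsection{The relay-link constraint}

The last choice has $I(X_2;Y_3|V)=0$, so it violates \eqref{eq.con} whenever
$t>0$. The next theorem shows that no other choice can take its place. It uses
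one lemma, which is stated and proved in the appendix.

We first make the constraint explicit. Take $U$ and $V$ to have unit variance;
a constant auxiliary can be replaced by an independent one without changing
any term. The chain $X_1-U-V-X_2$ is then described by the standard deviations
$\sigma_1,\sigma_2\in[0,1]$ of the inputs and by the correlation coefficients
$\gamma,\alpha,\beta\in[-1,1]$ of its three consecutive pairs. All such values
occur. With $\rho=\alpha\beta\gamma$ and $w=\Var(X_2|V)$,
\begin{gather*}
r_U=\sigma_1^2(1-\gamma^2),\qquad r_V=\sigma_1^2(1-\alpha^2\gamma^2),\qquad
w=\sigma_2^2(1-\beta^2),\\
J=C\big(\sigma_1^2S+\sigma_2^2T+2\rho\sigma_1\sigma_2\sqrt{ST}\big),
\end{gather*}
and $r=\sigma_1^2(1-\rho^2)$ if $\sigma_2>0$. Put
\[
L=\frac{r_UG}{1+r_US},\qquad K=\frac{wT}{1+r_VS}.
\]
Since $\Var(Y_2|X_2,U,Y_3)=1+L$, the left side of \eqref{eq.con} is
$C\big(t(1+L)/(1-t)\big)$. Since the inputs are independent given $V$, the
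right side is $C(K)$. The constraint is therefore
\begin{equation}\label{eq.con2}
t\le\frac{K}{1+L+K}.
\end{equation}
In particular, it forces $t\le T/(1+T)$.

\begin{theorem}\label{th.eq}
Let $S,G,T>0$. Then \eqref{eq.claim} holds if and only if
$R^*_{CF}\le R_{DF}$. In particular, it holds when $G\ge S+\max\{S,T\}$, and
it fails when $G(1+G)\le S(1+S+T)$.
\end{theorem}

\begin{IEEEproof}
If $R^*_{CF}\le R_{DF}$, then Theorem~\ref{th.main} gives \eqref{eq.claim}.
Suppose that $R^*_{CF}>R_{DF}$. We show that $R_{SF}<R^*_{CF}$, and for this
we may assume $R_{SF}>R_{DF}$.

The parameters satisfying \eqref{eq.con2} form a compact set on which $F_{SF}$
is continuous. Take a maximizer. It has $M=H$, since otherwise
$R_{SF}\le F_{DF}$, and so $R_{SF}\le F_{CF}$. If its inputs are independent,
then $R_{SF}\le R_{CF}$. If $t=0$, then $R_{SF}\le C(S)$. In both cases
Lemma~\ref{lem.cf} gives $R_{SF}<R^*_{CF}$.

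There remains the case $t>0$ and $\rho\sigma_1\sigma_2\ne0$. Here
\eqref{eq.con2} forces $w>0$, so $\beta^2<1$ and $r_V<r$. By \eqref{eq.key},
\[
C(rH)>A\ge R_{SF},\qquad B\ge R_{SF}.
\]
Decrease $t$ slightly. Then $C(rH)$ stays above $R_{SF}$, while $B$ strictly
increases. Hence $F_{CF}>R_{SF}$, as required.

For the two sufficient conditions, first let $G\ge S+\max\{S,T\}$. Independent
full-power inputs give $R_{DF}\ge C(S+T)$. If $H\le G$, then
$F_{CF}\le F_{DF}$. If $H>G$, then $1-t<S/G\le\frac12$, and so
$B\le C(2S+2T)-\frac12\le C(S+T)$. Thus $R^*_{CF}\le R_{DF}$. Next let
$G(1+G)\le S(1+S+T)$. Lemma~\ref{lem.cf} then gives
$R_{DF}\le C(G)\le R_{CF}<R^*_{CF}$.
\end{IEEEproof}

\subsection{Discussion}

The proof of Theorem~\ref{th.main} keeps three ideas from \cite{rawa10}: the
reduction of the description to a noisy copy of $Y_2$, the use of the same
description in CF, and the comparison with the better of $Y_2$ and
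$(Y_3,\hat Y_2)$. That paper also notes that its upper bound does not use
\eqref{eq.con}. The simplification is \eqref{eq.key}, which replaces both of
its case computations and the lemmas behind them. The two layers of the source
signal are received at SNRs $G$ and $H$. If both are given the better SNR,
their rates telescope, just as in superposition coding for the Gaussian
broadcast channel \cite{cove72}.

The error in \cite{rawa10} is the identification of $R^*_{CF}$ with $R_{CF}$.
The lower bound quoted there from \cite{coga79} is $R_{SF}\ge R_{CF}$, whereas
the upper bound proved there involves $R^*_{CF}$. For positive SNRs these two
quantities always differ, by Lemma~\ref{lem.cf}.

The second reading, \eqref{eq.claim2}, cannot be proved in general either.
Part~3 below is the result of \cite[Theorem~3]{lugy13}. Reductions of the kind
in parts~1 and~2 were also obtained in that work, and we claim no novelty for
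any of the three statements. The proof is in the appendix.

\begin{theorem}\label{th.ind}
Let $S,G,T>0$.
\begin{enumerate}
\item If $G\ge S(1+T)$, then $R_{SF}=R_{DF}\ge R_{CF}$.
\item If $G\le S$, then $R_{SF}=R_{CF}\ge R_{DF}$.
\item If $G(1+G)=S(1+S+T)$, then $R_{SF}>\max\{R_{DF},R_{CF}\}$.
\end{enumerate}
\end{theorem}

\section{Numerical Examples}\label{sec.num}

Both examples use $\sigma_1=\sigma_2=1$, and the decimals in them are exact.

\begin{enumerate}
\item \emph{Failure of \eqref{eq.claim}.} Let $S=G=T=1$. By
Theorem~\ref{th.ind} and Lemma~\ref{lem.cf},
$R_{SF}=R_{CF}=\frac12\log\frac94$. On the other hand, $\rho=\frac15$ and
$t=\frac13$ give
\[
R^*_{CF}\ge\tfrac12\log\min\big\{\tfrac{57}{25},\tfrac{34}{15}\big\}
>\tfrac12\log\tfrac94 .
\]

\item \emph{Failure of \eqref{eq.claim2}.} Let $S=1$, $G=2$, $T=4$, so that
$R_{DF}=R_{CF}=\frac12\log3$. Take $\gamma^2=\frac34$,
$\alpha\gamma=\frac1{20}$, $\beta=\frac12$, and $t=0.506$. Then
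$r_U=\frac14$, $r_V=\frac{399}{400}$, $w=\frac34$, and $\rho=\frac1{40}$.
Since $L=\frac25$ and $K>\frac32$, the right side of \eqref{eq.con2} exceeds
$\frac{15}{29}>t$. Finally,
\[
2^{2A}=\frac{1.503\times2.995}{1.5}=3.00099,\qquad
2^{2B}=6.1\times0.494=3.0134,
\]
so $R_{SF}>\frac12\log 3$. The gain at this point is less than $10^{-3}$ bit,
too small to see on an ordinary rate plot.
\end{enumerate}

\section{Conclusion}\label{sec.conc}

For jointly Gaussian variables, the upper bound in the theorem of Ramalingam
and Wang follows from the monotonicity of a single ratio. Their equality is
correct if the relay-link constraint is removed. With the constraint and
positive SNRs, it is correct exactly when $R^*_{CF}\le R_{DF}$. We have not
determined the full set of channels on which the independent-input reading
\eqref{eq.claim2} holds.

\appendix

\subsection{The lemma needed in the proof of Theorem~\ref{th.eq}}

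The formula for $R_{CF}$ below is the standard one \cite{elmz06}.

\begin{lemma}\label{lem.cf}
Let $S,G,T>0$ and $t_0=T/(1+S+G+T)$. Then
\[
R_{CF}=C(S+t_0G),\qquad R_{CF}\le R_{SF},\qquad R_{CF}<R^*_{CF}.
\]
Moreover, $R_{CF}-C(G)$ has the same sign as $S(1+S+T)-G(1+G)$.
\end{lemma}

\begin{IEEEproof}
With independent inputs, both terms of $F_{CF}$ are largest at full power,
where
\[
2^{2F_{CF}}=\min\{1+S+tG,\ (1+S+T)(1-t)\}.
\]
The first entry increases with $t$, the second decreases, and they meet at
$t_0$. This gives the formula. The statement about signs follows from
\[
(S+t_0G-G)(1+S+G+T)=S(1+S+T)-G(1+G).
\]
At full power, the choice $\alpha=\beta=\gamma=0$, $t=t_0$ meets
\eqref{eq.con2} with equality and has $F_{SF}=R_{CF}$. Hence
$R_{CF}\le R_{SF}$.

Now use full-power inputs with correlation $\rho$, and let $t=t_0+\kappa\rho$,
where $\kappa$ is fixed with
\[
0<\kappa<\frac{2\sqrt{ST}\,(1-t_0)}{1+S+T}.
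\]
Then
\begin{align}
rH&=(1-\rho^2)(S+t_0G+\kappa\rho G),\nonumber\\
2^{2B}&=(1+S+T+2\rho\sqrt{ST})(1-t_0-\kappa\rho).\label{eq.pert}
\end{align}
Both expressions have positive derivative at $\rho=0$, where
$C(rH)=B=R_{CF}$. So $F_{CF}>R_{CF}$ for small $\rho>0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th.ind}}

\begin{IEEEproof}
Theorem~\ref{th.main} and Lemma~\ref{lem.cf} give
$R_{SF}\ge\max\{R_{DF},R_{CF}\}$. Parts~1 and~2 therefore need only upper
bounds.

\emph{Part 1.} The constraint gives $t\le T/(1+T)$, and $S\le G/(1+T)$ by
assumption. Hence $H\le G$, and \eqref{eq.key} gives $F_{SF}\le F_{DF}$.

\emph{Part 2.} We have $C(r_UH)=C(r_US)+C(tL)$. Since $G\le S$, the
monotonicity used in \eqref{eq.key} gives
$C(r_VG)-C(r_UG)\le C(r_VS)-C(r_US)$. Thus $A\le C(r_VS)+C(tL)$.

By \eqref{eq.con2}, $tL\le KL/(1+L+K)$. This bound is nondecreasing in $K$ and
in $L$, and we have $K\le T/(1+r_VS)$ and $L\le r_VG/(1+r_VS)$. Substituting,
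\[
A\le C\Big(r_VS+\frac{r_VGT}{1+r_V(S+G)+T}\Big)\le C(S+t_0G)=R_{CF},
\]
because the middle expression increases with $r_V$ and $r_V\le1$.

\emph{Part 3.} Here $S+t_0G=G$, so $R_{DF}\le C(G)=R_{CF}$. Use full power and
$\gamma=1/\sqrt2$, so that $r_U=\frac12$ and $L<G/(1+S)$. At $\alpha=\beta=0$,
the right side of \eqref{eq.con2} is then strictly greater than $t_0$. Fix
$\beta\in(0,1)$ so small that this remains true.

For small $\rho>0$, let $\alpha=\rho/(\beta\gamma)$ and $t=t_0+\kappa\rho$,
with $\kappa$ as in the proof of Lemma~\ref{lem.cf}. The constraint holds by
continuity, and $B>C(G)$ by \eqref{eq.pert}. Also,
\[
A=C\big(\tfrac12G(1+\kappa\rho)\big)-C\big(\tfrac12G\big)
 +C\big(G(1-\rho^2/\beta^2)\big).
\]
This equals $C(G)$ at $\rho=0$ and has positive derivative there. Hence
$F_{SF}>C(G)$ for small $\rho>0$.
\end{IEEEproof}

\end{document}
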